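\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\xP}{x_{\rm P}}
\newcommand{\SMP}{\Sigma_{\rm MP}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Complexity of the diluted $p$-spin model\\ and Plefka's criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the annealed complexity of approximate belief propagation fixed points for Ising $p$-spin models on random regular hypergraphs, with bounded fields and bounded nonzero couplings. The points counted are those whose local statistics are given by a nondegenerate solution of the factorized M\'ezard--Parisi equation. The result is the cavity formula plus a determinant term. This term vanishes when the sparse form of Plefka's criterion holds, and is strictly negative otherwise. In particular, beyond the de Almeida--Thouless line a typical graph has no approximate fixed point with the statistics of a nondegenerate replica symmetric solution.
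\end{abstract}

\section{Introduction}

The complexity of a glassy system is the exponential growth rate of its number of states. In fully connected models it is obtained by counting solutions of the Thouless--Anderson--Palmer (TAP) equations \cite{BM}, and the count contains the determinant of a Hessian. Crisanti, Leuzzi and Rizzo \cite{CLR} examined this calculation in the spherical $p$-spin model, in order to extract a procedure for other systems. In that model the bulk of the Hessian spectrum is never negative, but the determinant has two branches, selected by the sign of Plefka's parameter $\xP=1-\Lambda$ \cite{Plefka}. The usual complexity $\Sigma^+$ holds for $\xP\ge0$. For $\xP<0$ their result can be written
\begin{equation}\label{eq:CLR}
\Sigma^-=\Sigma^++\ln\Lambda+\frac{1-\Lambda^2}{2\Lambda}.
\end{equation}
Many rigorous counts are now available for fully connected models \cite{ABC,Subag,FMM,BCG,Boursier,Pei}.

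On sparse graphs the TAP equations are replaced by those of belief propagation (BP), and the complexity is predicted by the cavity formula of M\'ezard and Parisi \cite{MP}. That formula contains no determinant. It is interpreted as a count of approximate BP fixed points \cite{MM}, its factorized version being the annealed count \cite{Rizzo,PR}, and its validity is judged by separate stability tests \cite{MRT}. On the rigorous side, the Gibbs measure decomposes into states that are approximate fixed points \cite{COP}, clusters with frozen variables have been counted in constraint satisfaction problems \cite{SSZ}, and there are algebraic counts of fixed points on a given graph \cite{Watanabe}. We know of no theorem that decides when the formula is correct at positive temperature, where the messages are continuous variables.

We decide this for the factorized equation on random regular hypergraphs with bounded disorder. For every nondegenerate solution, at every value of the Parisi parameter, we show that the annealed complexity of approximate fixed points with the corresponding local statistics is
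\[
\Sigma=\SMP+D,\qquad D=0\ \text{ if }\xP\ge0,\qquad D<0\ \text{ if }\xP<0 .
\]
Here $\SMP$ is the cavity formula, $\Lambda=1-\xP$ is the Kesten--Stigum parameter, and $D$ is explicit. The degree is fixed and the disorder need not have a density. Since a replica symmetric solution has $\SMP=0$, there is also a consequence for typical samples. Beyond the de Almeida--Thouless line \cite{AT,Thouless} the replica symmetric fixed point is usually called unstable. If nondegenerate, it is in fact absent from the random graph, even approximately.

Our definition of complexity is an annealed sofic entropy in the sense of Bowen \cite{Bowen}. Determinants appear in the sofic entropy of linear actions \cite{Hayes}, and entropy bounds after Gaussian smoothing were used for almost eigenvectors in \cite{BS}.

Section \ref{sec:count} defines the count and Section \ref{sec:cavity} states the results. The complexity is calculated in Section \ref{sec:calc}, and the sign of $D$ is determined in Section \ref{sec:hess}. Section \ref{sec:disc} discusses the scope of the results. The Appendix proves a regularity property of the message distribution.

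\section{How to count states on a sparse graph}\label{sec:count}

Fix $p\ge2$ and $d\ge3$, and put $n=dN$, $M=n/p$. Take $N$ variables with $d$ half-edges each and $M$ factors with $p$ half-edges each. Match the two sets of half-edges uniformly at random. The Gibbs weight of $\sigma\in\{\pm1\}^N$ is
\[
\exp\Big(\sum_aJ_a\prod_{i\in a}\sigma_i+\sum_ih_i\sigma_i\Big).
\]
The temperature is absorbed into the couplings and fields. These are independent, with laws $P_J$ and $P_h$. \emph{Throughout, $P_J$ and $P_h$ have compact support and $P_J(\{0\})=0$.}

Each edge $e=(i,a)$ carries a pair of messages $w_e=(x_e,u_e)$, with $x_e$ directed to $a$ and $u_e$ to $i$. Put
\[
X_e(u)=h_i+\sum_{e'\ni i,\,e'\ne e}u_{e'},\qquad
U_e(x)=\artanh\Big(\tanh J_a\prod_{e'\ni a,\,e'\ne e}\tanh x_{e'}\Big).
\]
The BP equations are $R(w)=0$, where
\[
R(w)=\big(x-X(u),\,u-U(x)\big)\in\R^{2n}.
\]
The first and second derivatives of $R$ are bounded, and each coordinate interacts with boundedly many others. All solutions lie in $Q=[-L,L]^{2n}$, where $L=\max|h|+d\max|J|$.

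As in \cite{MM}, we count approximate solutions and identify those that are close to each other. For $w\in Q$, let $\cL(w)$ be the law of the graph marked by $(J,h,w)$ and rooted at a uniform variable. Such laws carry the topology of local weak convergence. Let $\pi$ be a law of exact solutions on the infinite tree, with root $o$, and let $O$ be a neighbourhood of $\pi$. Define
\[
\rho_N(O,\delta)=\text{largest size of a $\delta\sqrt N$-separated subset of }\{w\in Q:\cL(w)\in O\},
\]
in the Euclidean norm. As $O$ shrinks, $\|R(w)\|^2/N$ tends to zero uniformly on this set. The annealed complexity of $\pi$ is
\begin{equation}\label{eq:def}
\Sigma(\pi)=\lim_{\delta\to0}\ \inf_O\ \limsup_{N\to\infty}\frac1N\ln\E\rho_N(O,\delta).
\end{equation}

Below, $c$ and $C$ are positive constants depending only on the model and on $\pi$. We write $\KL$ for relative entropy and $\Ent$ for differential entropy. The distance between two variables is the number of factors on the path joining them.

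\section{Cavity equations for the diluted $p$-spin model}\label{sec:cavity}

Introduce the weights
\begin{gather*}
z_{\rm v}(h,u_1,\dots,u_k)=\sum_{\sigma=\pm1}e^{h\sigma}\prod_{l\le k}(1+\sigma\tanh u_l),\\
z_{\rm f}=\cosh J\,\Big(1+\tanh J\prod_{l\le p}\tanh x_l\Big),\qquad z_{\rm e}=1+\tanh x\tanh u .
\end{gather*}
The factorized M\'ezard--Parisi equation with parameter $m\in\R$ asks for probability measures $\nu,\hat\nu$ on $\R$ such that
\begin{equation}\label{eq:MP}
\begin{aligned}
h+\sum_{l<d}u_l&\sim\nu&&\text{under the law}\ \propto z_{\rm v}^m\,P_h\otimes\hat\nu^{\otimes(d-1)},\\
\artanh\Big(\tanh J\prod_{l<p}\tanh x_l\Big)&\sim\hat\nu&&\text{under the law}\ \propto(\cosh J)^m\,P_J\otimes\nu^{\otimes(p-1)}.
\end{aligned}
\end{equation}
For $m=0$ this is the replica symmetric equation. We call a solution \emph{nondegenerate} if $\nu$ is not a point mass and, when $p\ge3$, $\nu(\{0\})=0$. This is automatic if $P_h$ has no atoms. It is also automatic if $p=2$, $P_J$ is symmetric and the field is a nonzero constant.

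A solution defines probability laws around a variable, around a factor and on an edge:
\[
\pi_{\rm v}=\frac{z_{\rm v}^m}{Z_{\rm v}}P_h\otimes\hat\nu^{\otimes d},\qquad
\pi_{\rm f}=\frac{z_{\rm f}^m}{Z_{\rm f}}P_J\otimes\nu^{\otimes p},\qquad
\pi_{\rm e}=\frac{z_{\rm e}^m}{Z_{\rm e}}\nu\otimes\hat\nu .
\]
Complete the first two by the outgoing messages $X_e$ or $U_e$. By \eqref{eq:MP}, the pair on each edge then has law $\pi_{\rm e}$. Gluing these stars, conditionally independently across edges, gives an automorphism invariant law $\pi$ of BP solutions on the tree.

Let $I_{\rm v},I_{\rm f},I_{\rm e}$ be the relative entropies of $\pi_{\rm v},\pi_{\rm f},\pi_{\rm e}$ with respect to the displayed product measures. The cavity prediction for the complexity is
\begin{equation}\label{eq:SMP}
\SMP=-I_{\rm v}-\frac dpI_{\rm f}+dI_{\rm e}
=\ln Z_{\rm v}+\frac dp\ln Z_{\rm f}-d\ln Z_{\rm e}-m\phi ,
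\end{equation}
where $\phi=\E_\pi[\ln z_{\rm v}+\frac dp\ln z_{\rm f}-d\ln z_{\rm e}]$ is the Bethe free entropy.

We shall use a second description of $\pi$. A \emph{branch} is the part of the tree on one side of an edge, with its disorder and the messages directed towards that edge. The last of these messages is its output. Iterating \eqref{eq:MP} defines the law of a branch. For a finite connected set $T$ of nodes, the \emph{data of $T$} are the disorder in $T$ and the branches hanging from $T$. Under $\pi$,
\begin{equation}\label{eq:data}
\text{law of the data of }T\ \propto\ W_T^m\times\big(\text{product of the laws $P_J$, $P_h$ and of branch laws}\big).
\end{equation}
Here $W_T$ is the partition function of $T$, each incoming message acting as a weight $1+\sigma\tanh(\cdot)$. This follows by induction on $T$, because the normalizations in \eqref{eq:MP} multiply to $W_T$, up to a constant. The same formula holds under the law of a branch when $T$ contains its top node. Changing one item of the data changes $W_T^m$ by a factor at most $C$, uniformly in $T$.

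For a factor $a$, let $K_a$ be the $p\times p$ correlation matrix of the spin law proportional to $\exp(J_a\prod_{e\ni a}\sigma_e+\sum_{e\ni a}x_e\sigma_e)$. For messages in $[-L,L]$ we have $K_a\ge cI$. On the tree, a BP solution defines a Gibbs measure. The correlation coefficient $\Gamma_{ij}$ of two spins in it is the product of the entries of the $K_a$ along the path from $i$ to $j$. Plefka's parameter is
\begin{equation}\label{eq:xP}
\xP=1-\Lambda,\qquad\Lambda=\lim_{k\to\infty}\Big(\E_\pi\sum_{|j|=k}\Gamma_{oj}^2\Big)^{1/k},
\end{equation}
where $|j|$ is the distance to $o$. The limit exists by Section \ref{sec:KS}. For $m=0$, the equation $\xP=0$ defines the de Almeida--Thouless line.

Finally, define the normalized Bethe Hessian, a bounded operator on $\ell^2$ of the variables, and the determinant term:
\begin{equation}\label{eq:D}
H=\sum_aK_a^{-1}-(d-1)I,\qquad D=\E_\pi(\ln H)_{oo}+\frac dp\,\E_\pi\ln\det K_a .
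\end{equation}
We shall see that $H\ge0$ and that $D$ is finite. Equation \eqref{eq:Dcav} expresses $D$ through a scalar recursion.

\begin{theorem}\label{thm:main}
Let $m\in\R$, and let $\pi$ come from a nondegenerate solution of \eqref{eq:MP}. Then
\[
\Sigma(\pi)=\SMP+D,
\]
and the same holds with $\liminf$ in \eqref{eq:def}. Moreover $D=0$ if $\xP\ge0$, and $D<0$ if $\xP<0$.
\end{theorem}

\begin{theorem}\label{thm:AT}
Let $\pi$ come from a nondegenerate solution of \eqref{eq:MP} with $m=0$.
\begin{enumerate}
\item[(a)] If $\xP>0$, then for every neighbourhood $O$ of $\pi$, with probability tending to one, some $w\in Q$ has $\cL(w)\in O$.
\item[(b)] If $\xP<0$, there is a neighbourhood $O$ of $\pi$ for which this probability is at most $e^{-cN}$ for large $N$.
\end{enumerate}
\end{theorem}

Some nondegeneracy is needed. For $p=2$, $h=0$ and $m=0$, the paramagnetic solution $w=0$ exists at all temperatures and has zero complexity, although $\xP<0$ at low temperature.

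\section{Complexity of the diluted $p$-spin model: the calculation}\label{sec:calc}

We estimate the volume of a set where $\|R(w)\|\lesssim\varepsilon\sqrt{2n}$ in two ways. Put
\[
\Omega_\varepsilon=(2\pi e\varepsilon^2)^n,
\]
which bounds the volume of a ball of radius $\varepsilon\sqrt{2n}$ in $\R^{2n}$. Averaging over the graph gives a total volume of about $\Omega_\varepsilon e^{N\SMP}$, while each state occupies about $\Omega_\varepsilon e^{-ND}$.

Two lemmas are needed. Let $A=A(w)$ be the Jacobian matrix of $R$, and set
\[
D_\kappa(w)=\frac1{2N}\ln\det(A^{\sf T}A+\kappa^2).
\]

\begin{lemma}\label{lem:jac}
(a) For each small $\varepsilon>0$ there is a radius $\ell$ with the following property. Suppose that at most $\varepsilon N$ variables have a cycle in their $\ell$-neighbourhood, that $w\in Q$, and that $\|R(w)\|\le2\varepsilon\sqrt{2n}$. Then for every $\theta\ge\varepsilon^{2/3}$, at most $C\theta N$ singular values of $A$ lie in $[0,\theta]$. Also $D_{\kappa'}(w)\ge D_\kappa(w)-C\kappa$ for $\varepsilon^{2/3}\le\kappa'\le\kappa$.

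(b) For each small $\kappa>0$ there is a neighbourhood $O$ of $\pi$ such that $|D_\kappa(w)-D|\le C\kappa\ln(1/\kappa)$ whenever $w\in Q$ and $\cL(w)\in O$.
\end{lemma}

The second lemma replaces the assumption that the messages have a density. For a density $k$ on $\R^2$ write $k_t=t^{-2}k(\cdot/t)$. Let $G$ be a standard Gaussian vector, with density $g$.

\begin{lemma}\label{lem:flat}
Let the solution be nondegenerate. Let $Z$ be independent of $G$, with a law $\mu$ that has a bounded density with respect to $\nu\otimes\hat\nu$. Then, as $t\to0$:

(a) $\|\mu*k_t-\mu*k'_t\|_1\to0$ for any two probability densities $k,k'$;

(b) $\E|\E[G\mid Z+tG]|^2\to0$, and $\Ent(\mu*g_t)-\Ent(\mu*g_{bt})\to0$ for each fixed $b>0$.
\end{lemma}

These are proved in Section \ref{sec:jac} and in the Appendix, independently of the present section.

\subsection{Upper bound}

Fix $\delta>0$ and small $\eta,\kappa>0$. We then take $\varepsilon$ small, next $O$ small, and finally $N$ large. Given $w\in Q$ with $\cL(w)\in O$, consider
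\[
w'=w+\varepsilon\xi,\qquad\xi\sim\mathcal N\big(0,(A^{\sf T}A+\kappa^2)^{-1}\big).
\]
The $2\times2$ covariance $\Xi_e$ of $\xi_e$ satisfies $cI\le\Xi_e\le\kappa^{-2}I$. By polynomial approximation, it is a uniform limit of continuous local functions of the marked graph. It is therefore defined under $\pi$ as well. Let $q$ be the density of $w_e+\varepsilon\Xi_e^{1/2}G$ under $\pi$. For Lipschitz $\varphi$,
\begin{equation}\label{eq:emp}
\frac1n\sum_e\varphi(w'_e)\longrightarrow\int\varphi\,q\quad\text{in probability as }\cL(w)\to\pi .
\end{equation}
Indeed the mean converges, and the variance is $O(1/n)$ by the Gaussian Poincar\'e inequality.

Let $k(a,b)=\frac14e^{-|a|-|b|}$ and $r=(\nu\otimes\hat\nu)*k_\varepsilon$. This is a product density and $\ln r$ is Lipschitz. We claim that
\begin{equation}\label{eq:KL}
\KL(q\,\|\,r)\to I_{\rm e}\qquad(\varepsilon\to0).
\end{equation}
Divide the range of $\Xi_e$ into finitely many small pieces, and apply Lemma \ref{lem:flat}(a) to the law of $w_e$ conditioned on each piece. Letting the pieces shrink gives $\|q-\pi_{\rm e}*k_\varepsilon\|_1\to0$. Let $f$ be a bounded Lipschitz extension of $z_{\rm e}^m/Z_{\rm e}$ from $[-L,L]^2$. Then $\|\pi_{\rm e}*k_\varepsilon-fr\|_1=O(\varepsilon)$. The Gaussian densities involved are all bounded by a fixed multiple of $k$, so $q/r$ is bounded uniformly in $\varepsilon$. Since $t\ln t$ is uniformly continuous on bounded sets, \eqref{eq:KL} follows.

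Tile $\R^2$ by grid squares of side $s=\eta\varepsilon$. By Jensen's inequality this partition has $q$-entropy at least $\Ent(q)-2\ln s$. Merge all but finitely many squares into one cell, losing at most $\eta/2$ of entropy. Let $\mathcal A$ be the set of $w'\in\R^{2n}$ such that:
\begin{enumerate}
\item[(i)] $\|R(w')\|\le(1+\eta)\varepsilon\sqrt{2n}$;
\item[(ii)] $-n^{-1}\sum_e\ln r(w'_e)\le-\int q\ln r+\eta$;
\item[(iii)] the empirical law of the cells of the $w'_e$ has entropy at least $\Ent(q)-2\ln s-\eta$;
\item[(iv)] the averages of $\ln z_{\rm v}$ over variables and of $\ln z_{\rm f}$ over factors are within $\eta$ of their means under $\pi$.
\end{enumerate}
The set $\mathcal A$ does not depend on $w$.

\emph{Volume of one state.} With probability at least $1/2$,
\[
w'\in\mathcal A,\qquad\|w'-w\|<\tfrac12\delta\sqrt N,\qquad\xi^{\sf T}(A^{\sf T}A+\kappa^2)\xi\ge2n(1-\eta).
\]
For (i), note that $A\xi$ has covariance at most $I$, that the Taylor remainder has mean squared norm at most $C\varepsilon^4\kappa^{-4}N$, and that $\|R(w)\|/\sqrt N$ is as small as we wish. Conditions (ii) and (iii) follow from \eqref{eq:emp}. Condition (iv) and the bound on $\|w'-w\|$ follow from $\E\|\varepsilon\xi\|^2\le2n\varepsilon^2/\kappa^2$, since $\ln z_{\rm v}$ and $\ln z_{\rm f}$ are Lipschitz. The last quadratic form is a $\chi^2$ variable with $2n$ degrees of freedom.

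On this event the density of $w'$ is at most $\Omega_\varepsilon^{-1}e^{ND_\kappa(w)+\eta n}$. The balls of radius $\delta\sqrt N/2$ around separated points are disjoint. Hence Lemma \ref{lem:jac}(b) gives
\begin{equation}\label{eq:up1}
\rho_N(O,\delta)\le2\,\Omega_\varepsilon^{-1}\Vol(\mathcal A)\,e^{N(D+C\kappa\ln(1/\kappa)+C\eta)} .
\end{equation}

\emph{Total volume.} By (ii), $\E\Vol(\mathcal A)$ is at most $\exp[n(-\int q\ln r+\eta)]$ times the probability that $w'\in\mathcal A$ when the $w'_e$ are independent with density $r$. As $r$ is a product, we may first draw the $u'$ on the variable half-edges and the $x'$ on the factor half-edges, and draw the matching afterwards.

Condition (iv) does not involve the matching. Apply Chernoff's bound with the weights $z_{\rm v}^m$ and $z_{\rm f}^m$, whose means tend to $Z_{\rm v}$ and $Z_{\rm f}$ as $\varepsilon\to0$. The probability of (iv) is then at most $\exp(-NI_{\rm v}-MI_{\rm f}+C\eta N)$.

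Now fix everything except the matching, so that all the $X_e$ and $U_e$ are known. At each half-edge, record the grid interval that contains the value held by its partner. The record is a cube of side $s$ in $\R^{2n}$. By (i), this cube lies within distance $(1+2\eta)\varepsilon\sqrt{2n}$ of the point $(X,U)$. So there are at most $\Omega_\varepsilon s^{-2n}e^{C\eta N}$ records.

A record assigns a cell to every half-edge, and the matching must pair equal cells. If the cell counts on each side are $n_\alpha$, this has probability $\prod_\alpha n_\alpha!/n!$. By (iii), this is at most $s^{2n}\exp[-n\Ent(q)+\eta n+O(\ln n)]$. Multiplying the bounds and using \eqref{eq:KL},
\[
\E\Vol(\mathcal A)\le\Omega_\varepsilon\exp\big[n\KL(q\|r)-NI_{\rm v}-MI_{\rm f}+C\eta N\big]\le\Omega_\varepsilon e^{N(\SMP+C\eta)} .
\]
Combining with \eqref{eq:up1} and letting $\eta,\kappa\to0$, we obtain for every $\delta>0$
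\begin{equation}\label{eq:upper}
\inf_O\limsup_N\frac1N\ln\E\rho_N(O,\delta)\le\SMP+D .
\end{equation}

\subsection{Lower bound}

Fix small $\delta,\eta,\kappa>0$ and an open neighbourhood $O$ of $\pi$. Shrinking $O$ only lowers $\rho_N$, so we may assume that Lemma \ref{lem:jac}(b) applies. This time $\varepsilon$ is chosen small \emph{after} $O$. Put $s=\eta\varepsilon$ and
\[
S=\{w\in Q:\ \cL(w)\in O,\ \|R(w)\|\le(1+2\eta)\varepsilon\sqrt{2n}\}.
\]
We declare $S$ empty if the graph violates the cycle condition of Lemma \ref{lem:jac}(a). Let $S^+$ be the set of points within distance $2s\sqrt{2n}$ of $S$.

\emph{A coupling.} Let $t=\varepsilon/\sqrt2$, $Z\sim\pi_{\rm e}$ and $Y=Z+tG$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. By Lemma \ref{lem:flat}(b), $\E|Z-Z'|^2=2\varepsilon^2(1-o(1))$. The parallelogram law then gives $\E|Y-(Z+Z')/2|^2=t^2(1+o(1))$. Using conditional independence and the Gaussian bound on entropy, the mutual information satisfies
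\begin{align}
I(Z;Z')&=2I(Z;Y)-I(Z,Z';Y)=\Ent(Y)-2\ln(2\pi et^2)+\Ent(Y\mid Z,Z')\nonumber\\
&\le\Ent(Y)-\ln(2\pi e\varepsilon^2)+o(1).\label{eq:MI}
\end{align}
Partition $[-L,L]^2$ into finitely many cells of diameter at most $s$. Let $\lambda_{\alpha\beta}$ be the joint law of the cells of $Z$ and $Z'$.

\emph{Total volume.} Let $\mathbb P$ be the law under which the $u\sim\hat\nu$ on variable half-edges, the $x\sim\nu$ on factor half-edges, the disorder and the matching are all independent. Label each variable half-edge by $(X_e(u),u_e)$ and each factor half-edge by $(x_e,U_e(x))$. Then $\|R(w)\|^2$ is the sum of the squared distances between matched labels.

Define a second law $\mathbb P^*$ as follows. Draw the stars independently from $\pi_{\rm v}$ and $\pi_{\rm f}$. On both sides the empirical law of the labels tends to $\pi_{\rm e}$. So we can choose an integer table $n_{\alpha\beta}=n\lambda_{\alpha\beta}+o(n)$ whose margins are the observed cell counts. Draw the matching uniformly among those with this table.

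By Stirling's formula and data processing, a uniform matching has this table with probability at least $e^{-nI(Z;Z')-o(n)}$. Thus, with $\mathbb P^*$-probability tending to one,
\begin{equation}\label{eq:RN}
\frac{d\mathbb P^*}{d\mathbb P}\le\exp\big[NI_{\rm v}+MI_{\rm f}+nI(Z;Z')+\eta N\big].
\end{equation}

Under $\mathbb P^*$ the graph is a configuration model with finitely many types of half-edges. Exploring it from two independent roots shows that $\cL(w)$ converges in probability to the law $\pi^\varepsilon$ of a marked tree. This tree is grown from a half-edge in cell $\alpha$ by choosing $\beta$ with probability proportional to $\lambda_{\alpha\beta}$, and attaching a star conditioned to have its first label in $\beta$.

As $\varepsilon\to0$, we have $\pi^\varepsilon\to\pi$. Indeed, two matched labels both have law $\pi_{\rm e}$, and their distance tends to zero in probability. By Lusin's theorem, the conditional laws of the next star given either label become weakly close in probability. Induction on the number of stars gives the claim. Matched labels are also at root mean square distance at most $\sqrt2\,\varepsilon+2s$. Therefore $\mathbb P^*(w\in S)\to1$ for small $\varepsilon$.

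Add independent noise, $w'_e=w_e+sG_e$. Under $\mathbb P$, given the graph and the disorder, $w'$ has density $\prod_er(w'_e)$, where now $r=(\nu\otimes\hat\nu)*g_s$. The function $\ln r$ is a sum of a function of $x$ and a function of $u$. So under $\mathbb P^*$ the law of large numbers shows that $n^{-1}\sum_e\ln r(w'_e)$ tends to
\[
-\Ent(\pi_{\rm e}*g_s)-\KL(\pi_{\rm e}*g_s\,\|\,r)\le-\Ent(Y)-I_{\rm e}+\eta .
\]
The inequality holds for small $\varepsilon$, by Lemma \ref{lem:flat}(b) and lower semicontinuity of $\KL$.

Consider the event that $w'\in S^+$ and $\prod_er(w'_e)\le e^{-n(\Ent(Y)+I_{\rm e}-2\eta)}$. Its $\mathbb P^*$-probability tends to one, so \eqref{eq:RN} bounds its $\mathbb P$-probability from below. That probability is also at most $\E\Vol(S^+)$ times the bound on the density. With \eqref{eq:MI} we get
\begin{equation}\label{eq:low1}
\E\Vol(S^+)\ge\Omega_\varepsilon\,e^{N(\SMP-C\eta)} .
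\end{equation}

\emph{Volume of one state.} The set $S$ is covered by at most $\rho_N(O,\delta)$ balls of radius $\delta\sqrt N$ centred in $S$. We must show that little entropy is hidden between the scales $\varepsilon$ and $\delta$. We proceed scale by scale, in the spirit of \cite{Yomdin}.

Let $w\in S$ and $\|\xi\|\le2\varrho\sqrt N$, with $\varrho$ small. The remainder $R(w+\xi)-R(w)-A\xi$ has $\ell^1$ norm at most $C\varrho^2N$. By Maurey's sampling argument, every point of this $\ell^1$ ball is within Euclidean distance $C\varrho^{3/2}\sqrt N$ of an average of $\lceil\varrho N\rceil$ of its $4n$ vertices. Hence these $\xi$ fall into at most $e^{CN\varrho\ln(1/\varrho)}$ \emph{classes}, on each of which the remainder is constant up to $C\varrho^{3/2}\sqrt N$.

Suppose $\varrho\ge\varepsilon^{2/3}$. If $w+\xi$ and $w+\xi'$ lie in $S$ and in the same class, then $\|A(\xi-\xi')\|\le C\varrho^{3/2}\sqrt N$. By Lemma \ref{lem:jac}(a), the right singular vectors with singular value at most $\varrho^{1/4}$ span a space $F$ of dimension at most $C\varrho^{1/4}N$. The component of $\xi-\xi'$ orthogonal to $F$ has norm at most $C\varrho^{5/4}\sqrt N$. The projections on $F$ are covered by $(C\varrho^{-1/4})^{\dim F}$ balls of radius $\varrho^{5/4}\sqrt N$. So the part of $S$ within $\varrho\sqrt N$ of $w$ is covered by $\exp(N\varrho^{1/5})$ balls of radius $\varrho^{6/5}\sqrt N$, centred in $S$.

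Apply this to the radii $\varrho_j=\varepsilon^{(2/3)(5/6)^j}$, going down from the first one that exceeds $\delta$ to $\varrho_0$. All are at most $\delta^{5/6}$, and $\sum_j\varrho_j^{1/5}\le2\delta^{1/6}$. Thus $S$ is covered by $\rho_N(O,\delta)\exp(2\delta^{1/6}N)$ balls of radius $\varepsilon^{4/5}\sqrt N$ centred in $S$. The doubled balls cover $S^+$.

In each doubled ball, with centre $w$, form the classes with $\varrho=\varepsilon^{4/5}$. There are at most $e^{\eta N}$ of them, and $\varrho^{3/2}=o(\varepsilon)$. For $w+\xi\in S^+$ in a given class, the vector $(A\xi,\varepsilon^{1/2}\xi)$ therefore lies in a fixed ball of radius $(1+C\eta)\varepsilon\sqrt{2n}$. This linear map multiplies $2n$-dimensional volume by $\exp[ND_{\sqrt\varepsilon}(w)]$. Both parts of Lemma \ref{lem:jac} now give
\[
\Vol(S^+)\le\rho_N(O,\delta)\,\Omega_\varepsilon\exp N\big[-D+2\delta^{1/6}+C\eta+C\kappa\ln(1/\kappa)\big].
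\]
Compare with \eqref{eq:low1} and let $\eta,\kappa\to0$. For every $O$ and small $\delta$,
\[
\liminf_N\frac1N\ln\E\rho_N(O,\delta)\ge\SMP+D-2\delta^{1/6}.
\]
Together with \eqref{eq:upper}, this proves the formula in Theorem \ref{thm:main}.

\section{Complexity of the diluted $p$-spin model: Hessian eigenvalues}\label{sec:hess}

\subsection{The spectrum on the tree}\label{sec:tree}

This subsection holds for any invariant law of correlation matrices $K_a\ge cI$. Let $i(a)$ be the variable of $a$ nearest to $o$. For a finitely supported real vector $\psi$,
\begin{equation}\label{eq:form}
\psi^{\sf T}H\psi=\psi_o^2+\sum_a\big(\psi_a^{\sf T}K_a^{-1}\psi_a-\psi_{i(a)}^2\big).
\end{equation}
Each bracket is nonnegative because $K_a$ has unit diagonal. Hence $H\ge0$, whatever the sign of $\xP$. For $t\ge0$ put
\[
1+B_o(t)=\inf\{\psi^{\sf T}(H+t)\psi:\psi_o=1\}\ge1 .
\]
For $t>0$ we have $(H+t)^{-1}_{oo}=1/(1+B_o(t))\le1$. So the spectral measure $\mu_o$ of $H$ at $o$ satisfies
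\begin{equation}\label{eq:spec}
\mu_o((-\infty,\theta])\le\theta\qquad(\theta\ge0),
\end{equation}
and $D$ is finite.

For $y\in[0,\infty)^p$ and $i\in a$, define
\[
\zeta_{ai}(y)=\min\Big\{\psi^{\sf T}K_a^{-1}\psi+\sum_{j\ne i}y_j\psi_j^2:\psi_i=1\Big\}-1 .
\]
This function is concave, nondecreasing, rational and bounded by $C$, and it vanishes at $y=0$. There the unique minimizer is $\psi_j=(K_a)_{ij}$. Writing $y$ also for the diagonal matrix, we have
\begin{equation}\label{eq:zeta}
\zeta_{ai}(y)\le\sum_{j\ne i}(K_a)_{ij}^2y_j,\qquad
(K_a^{-1}+y)^{-1}_{ii}=\frac1{1+y_i+\zeta_{ai}(y)} .
\end{equation}
Minimizing \eqref{eq:form} plus $t\|\psi\|^2$ branch by branch gives
\begin{equation}\label{eq:rec}
y_{i\to a}=t+\sum_{b\ni i,\,b\ne a}\hat y_{b\to i},\qquad
\hat y_{a\to i}=\zeta_{ai}(y_a),\qquad B_i=y_{i\to a}+\hat y_{a\to i}.
\end{equation}
Here $y_a=(y_{j\to a})_{j\in a}$, and $\hat y_{a\to i}$ is the infimum, given $\psi_i=1$, of the terms from $a$ and beyond. This is the solution of \eqref{eq:rec} obtained by iteration from $y=\infty$. It is concave in $t$ and continuous at $t=0$. The quantity $B_i$ plays the role of the parameter $B$ of \cite{BM}.

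\begin{lemma}\label{lem:D}
At $t=0$,
\begin{equation}\label{eq:Dcav}
D=(1-d)\,\E\ln(1+B_o)+\frac dp\,\E\ln\det(I+K_ay_a)\le0 .
\end{equation}
If almost surely no entry of $K_a$ vanishes, then $D=0$ if and only if $B_o=0$ almost surely.
\end{lemma}

\begin{proof}
Let $D(t)$ be the middle expression in \eqref{eq:Dcav} at parameter $t$. Concavity bounds the $t$-derivatives locally uniformly on $(0,\infty)$. By \eqref{eq:zeta} and invariance, for almost every $t$,
\[
D'(t)=\E\,\frac{(1-d)B_o'+\sum_{a\ni o}y'_{o\to a}}{1+B_o}=\E\frac1{1+B_o}=\E(H+t)^{-1}_{oo},
\]
since $\sum_{a\ni o}y_{o\to a}=(d-1)B_o+t$. As $t\to\infty$, $D(t)=\ln t+\frac dp\E\ln\det K_a+o(1)$. Thus $D(t)=\E(\ln(H+t))_{oo}+\frac dp\E\ln\det K_a$. Letting $t\to0$ gives the identity.

Now take $t=0$. Concavity gives $\zeta_{ai}(sy)\ge s\zeta_{ai}(y)$ for $0\le s\le1$. Therefore
\begin{equation}\label{eq:key}
\ln\det(I+K_ay_a)=\sum_{i\in a}\int_0^1\frac{y_{i\to a}\,ds}{1+sy_{i\to a}+\zeta_{ai}(sy_a)}
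\le\sum_{i\in a}\int_0^1\frac{y_{i\to a}\,ds}{1+sB_i}.
\end{equation}
Multiply by $d/p$ and take expectations. The right side becomes
\[
\E\int_0^1\frac{(d-1)B_o\,ds}{1+sB_o}=(d-1)\,\E\ln(1+B_o),
\]
which proves $D\le0$.

If $B_o=0$ almost surely, then all $y$ vanish and $D=0$. Conversely, suppose $D=0$. A bounded rational function cannot be linear with nonzero slope on an interval. Hence \eqref{eq:key} is strict whenever some edge has both $y_{i\to a}>0$ and $\hat y_{a\to i}>0$. Almost surely there is then no such edge. It follows that each variable receives at most one positive $\hat y$.

If the entries of $K_a$ are nonzero, then $y_{j\to a}>0$ implies $\hat y_{a\to i}>0$ for all $i\ne j$. So each factor also receives at most one positive $y$. By \eqref{eq:zeta}, a positive $\hat y$ is then at most $1-c$ times a single $\hat y$ one step further away. Since all are bounded, they all vanish.
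\end{proof}

For comparison with \eqref{eq:CLR}, take $p=2$ and $(K_a)_{12}^2=\Lambda/(d-1)$ constant, with $\Lambda>1$. Then \eqref{eq:rec} gives $B=d(\Lambda-1)/(d-1-\Lambda)$, and
\[
D=\Big(1-\frac d2\Big)\ln(1+B)+\frac d2\ln\Lambda\ \longrightarrow\ \ln\Lambda+\frac{1-\Lambda^2}{2\Lambda}\qquad(d\to\infty).
\]
This is the correction found in \cite{CLR}.

\subsection{Plefka's criterion}\label{sec:KS}

Let $v_e=\sech^2(x_e+U_e(x))$, the variance of $\sigma_e$ in the law defining $K_a$. Differentiating the mean of $\sigma_e$ gives, for distinct $e,e'\ni a$,
\begin{equation}\label{eq:resp}
\frac{\partial U_e}{\partial x_{e'}}=(K_a)_{ee'}\sqrt{v_{e'}/v_e}\,.
\end{equation}
For a nondegenerate solution, all entries of $K_a$ are therefore almost surely nonzero.

The covariance of two spins is four times the determinant of their $2\times2$ table of probabilities. A bounded change of the field on either spin thus changes it by a bounded factor. All variances are bounded below. So if $j$ lies in a branch that ends or begins at $i$, then $\Gamma_{ij}^2$ is within constant factors of a function of that branch alone. Moreover, by \eqref{eq:data}, the joint law of the branches around one node is within constant factors of a product.

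Let $\gamma_k=\E\Gamma_{oj}^2>0$ for $|j|=k$. Cutting a path at a variable gives $c\gamma_k\gamma_l\le\gamma_{k+l}\le C\gamma_k\gamma_l$. Hence the limit \eqref{eq:xP} exists, and
\begin{equation}\label{eq:chi}
c\Lambda^k\le\E\sum_{|j|=k}\Gamma_{oj}^2\le C\Lambda^k .
\end{equation}

\emph{The case $\Lambda\le1$.} Replace $K_a$ by $sK_a+(1-s)I$, with $s<1$. This multiplies $\Gamma_{oj}$ by $s^{|j|}$. Iterating \eqref{eq:zeta} gives $\E B_o\le C(s^2\Lambda)^k\to0$. By Lemma \ref{lem:D}, the modified matrices have $D=0$. So they satisfy $\E(\ln(H+t))_{oo}+\frac dp\E\ln\det K_a\ge0$ for each $t>0$. Let $s\to1$ and then $t\to0$. We obtain $D\ge0$, and hence $D=0$.

\emph{The case $\Lambda>1$.} We use the linear estimator familiar from reconstruction on trees \cite{KS,EKPS}. With all sums over variables at distance $k$, put
\[
\Theta_k=\frac{\big(\sum_j\Gamma_{oj}^2\big)^2}{\sum_{i,j}\Gamma_{oi}\Gamma_{ij}\Gamma_{jo}} .
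\]
For any field $\psi$ with covariance $\Gamma$, this is the squared correlation of $\psi_o$ with $\sum_j\Gamma_{oj}\psi_j$.

The paths joining $o,i,j$ meet at one node. The corresponding term of the denominator is at most the product of the squared correlations along the three legs, which lie in different branches at that node. If the paths to $i$ and $j$ share $l$ steps, this product has mean at most $C\gamma_l\gamma_{k-l}^2$. The denominator thus has mean at most $C\sum_{l\le k}\Lambda^{2k-l}\le C\Lambda^{2k}$. By \eqref{eq:chi} and Cauchy--Schwarz,
\begin{equation}\label{eq:Theta}
\inf_k\E\Theta_k>0 .
\end{equation}

Take $\psi$ Gaussian on the ball of radius $k$. It is a Markov field, and its precision matrix agrees with $H$ on the interior. The infimum defining $1+B_o(0)$, restricted to vectors supported in the interior, therefore equals
\[
\frac1{\operatorname{Var}(\psi_o\mid\psi_j,\ |j|=k)}\ge1+\Theta_k .
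\]
These restricted infima are bounded and decrease to $1+B_o(0)$. So $\E B_o(0)>0$, and Lemma \ref{lem:D} gives $D<0$. This proves the last assertion of Theorem \ref{thm:main}.

\subsection{The Jacobian on a finite graph}\label{sec:jac}

We prove Lemma \ref{lem:jac}. The algebra is a form of the Ihara--Bass identity of Watanabe and Fukumizu \cite{WF}. Let $\Pi$ be the $n\times N$ incidence matrix of edges and variables, and put
\[
K=\bigoplus_aK_a,\qquad H=I+\Pi^{\sf T}(K^{-1}-I)\Pi .
\]
Let $V$ multiply both coordinates of edge $e$ by $\sqrt{v_e}$, and set
\[
A_0=V^{-1}\begin{pmatrix}I&I-\Pi\Pi^{\sf T}\\ I-K&I\end{pmatrix}V .
\]
By \eqref{eq:resp}, $A$ and $A_0$ differ only in the upper right block, by factors $\sqrt{v_{e'}/v_e}$ with $e,e'$ at the same variable $i$. Now $x_e+U_e(x)$ differs from $h_i+\sum_{e'\ni i}u_{e'}$ by two components of $R(w)$. Hence
\begin{equation}\label{eq:HS}
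\|A-A_0\|_{\rm HS}\le C\|R(w)\| .
\end{equation}

The block matrix has Schur complement $[I+\Pi\Pi^{\sf T}(K^{-1}-I)]K$. For rectangular matrices $P_1,P_2$, block elimination turns $(I+P_1P_2)\oplus I$ into $I\oplus(I+P_2P_1)$. Therefore
\begin{equation}\label{eq:fact}
A_0\oplus I_N=E_1(I_{2n}\oplus H)E_2,\qquad|\det E_1E_2|=\det K,
\end{equation}
where $E_1,E_2$ and their inverses have norm at most $C$.

(a) Given $\theta\le1$, choose a polynomial $f$ with $1_{(-\infty,\theta]}\le f\le1_{(-\infty,2\theta]}+\theta$ on $[-C,C]$. If a large enough neighbourhood of $i$ is a tree, then \eqref{eq:spec} gives $f(H)_{ii}\le3\theta$. Choose $\ell$ so that this works for all dyadic $\theta\ge\varepsilon$. Then $H$ has at most $C\theta N$ eigenvalues below $\theta$, for every $\theta\ge\varepsilon$.

By \eqref{eq:fact} the same bound holds for the singular values of $A_0$. By \eqref{eq:HS} and the Hoffman--Wielandt inequality, $A$ has at most $C(\theta+\varepsilon^2/\theta^2)N$ singular values $s_j\le\theta$. This is the first claim. A dyadic decomposition then gives
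\begin{equation}\label{eq:dyadic}
\sum_j\frac{\theta^2}{s_j^2+\theta^2}\le C\theta N\qquad(\theta\ge\varepsilon^{2/3}).
\end{equation}
This says that $\partial_\theta D_\theta(w)\le C$, which is the second claim.

(b) Choose $O$ so that (a) applies with $\varepsilon=\kappa^2$. By \eqref{eq:HS}, replacing $A$ by $A_0\oplus I_N$ changes $D_\kappa$ by $O(\kappa)$. Next replace $H$ by $\max(H,\kappa)$ in \eqref{eq:fact}. The perturbation has rank at most $C\kappa N$, so by interlacing $D_\kappa$ changes by $O(\kappa\ln(1/\kappa))$. The new matrix has all singular values at least $c\kappa$ and still satisfies \eqref{eq:dyadic} at $\theta=\kappa$. Removing the regularization therefore costs $O(\kappa)$, and
\[
D_\kappa(w)=\frac1N\ln\det K+\frac1N\operatorname{Tr}\ln\max(H,\kappa)+O(\kappa\ln(1/\kappa)).
\]
By polynomial approximation, the two terms converge to their values under $\pi$ as $O$ shrinks. By \eqref{eq:spec}, the sum of these values is within $\kappa$ of $D$. \qed

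\subsection{The replica symmetric solution}

We prove Theorem \ref{thm:AT}. For $m=0$ we have $\SMP=0$. If $\xP<0$, then $D<0$, and (b) follows from \eqref{eq:upper} and Markov's inequality.

Let $\xP>0$. In a branch, the messages $x_j$ entering at depth $k$ are independent of each other and of the disorder above them. The derivative of the output with respect to $x_j$ is a covariance divided by a variance. As in Section \ref{sec:KS}, it changes by a bounded factor when $x_j$ ranges over $[-L,L]$. The Efron--Stein inequality and \eqref{eq:chi} then bound the mean conditional variance of the output, given the disorder above depth $k$, by $C\Lambda^k$. This tends to zero, so the recursion is endogenous \cite{AB}.

On the random graph, assign to each message this conditional expectation, computed from the nearby disorder. Use zero where the neighbourhood is not a tree. By the law of large numbers, $\cL(w)$ converges in probability to a law $\pi^{(k)}$, and $\pi^{(k)}\to\pi$ as $k\to\infty$. This proves (a). \qed

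\subsection{Two examples}

\emph{Both signs of $\xP$ occur.} Take $p=2$, $m=0$, $J=\pm\beta/\sqrt d$ with equal probabilities, and a constant field $h\ne0$. Solutions of \eqref{eq:MP} exist by Schauder's theorem, and all are nondegenerate. By the central limit theorem, any limit of $\nu$ as $d\to\infty$ is $\mathcal N(h,\beta^2q)$, where $q=\E\tanh^2(h+\beta\sqrt q\,G)$ and $G$ is a standard real Gaussian. This equation has a unique solution \cite[Prop.~1.3.8]{Talagrand}.

Along a path, the squared derivative of one BP step is $(\beta^2/d)\sech^4(b)(1+O(d^{-1/2}))$. Here $b$ is the sum of $h$ and the $d-2$ messages entering from the side, and these sums are independent. Hence, uniformly over solutions,
\[
\xP\to1-\beta^2\,\E\sech^4(h+\beta\sqrt q\,G).
\]
So for large fixed $d$, the two parts of Theorem \ref{thm:AT} apply strictly on the two sides of the Sherrington--Kirkpatrick de Almeida--Thouless line.

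\emph{A positive complexity.} Take $m=1$, $3\le d<p$, $J=\pm\beta$ with equal probabilities, and $P_h$ symmetric without atoms. We use the reconstruction solution of \cite{MMrec}. Draw independent uniform spins $\tau$ on the tree. Then draw $J_a$ and $h_i$ from their laws tilted by $e^{J_a\prod\tau_i}$ and $e^{h_i\tau_i}$. Let $\mathcal F_k$ be generated by the disorder and the spins at distance at least $k$.

The posterior messages given $\mathcal F_k$ converge, by reverse martingale convergence. By Bayes' rule the limits solve \eqref{eq:MP} with $m=1$ and have joint law $\pi$. Their Gibbs measure is the law of $\tau$ given $\mathcal F_\infty=\bigcap_k\mathcal F_k$. Thus
\[
\E\Theta_k\le C\,\E\big(\E[\tau_o\mid\mathcal F_k]-\E[\tau_o\mid\mathcal F_\infty]\big)^2\to0 .
\]
By \eqref{eq:Theta}, $\xP\ge0$. So $\Sigma(\pi)=\SMP$ at every temperature.

The iteration of \eqref{eq:MP} starts from $\E\sech x=0$, and each step satisfies
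\[
\E\sech u\le\sech\beta+(p-1)\,\E\sech x,\qquad\E\sech x\le(\E\sech u)^{d-1}.
\]
Hence $\E\sech u\le2\sech\beta$ for large $\beta$, and $|x|,|u|\to\infty$ in probability as $\beta\to\infty$. In this limit $I_{\rm e}$ and $I_{\rm f}$ tend to $\ln2$, and $I_{\rm v}$ tends to $(d-1)\ln2+O(\max h^2)$. Therefore
\[
\Sigma(\pi)\to(1-d/p)\ln2-O(\max h^2),
\]
which is positive for weak fields.

\section{Conclusion and Discussion}\label{sec:disc}

The structure found in \cite{CLR} persists at fixed degree. The bulk of the Hessian spectrum is nonnegative on both sides of Plefka's threshold, and the threshold is seen in the determinant. For $\xP\ge0$ the recursion \eqref{eq:rec} at $t=0$ has only the solution $B=0$, and the determinant contributes nothing. This is why the cavity formula can omit it. For $\xP<0$ the solution $B\ne0$ takes over, and the cavity formula overcounts by an exponential factor.

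The scope of the result is as follows. Theorem \ref{thm:main} is annealed, so for typical samples it gives an upper bound only. It counts approximate fixed points with prescribed statistics, and points with other statistics, such as the supersymmetry breaking ones of \cite{Rizzo,PR}, may be more numerous. We have not treated site-dependent solutions of the M\'ezard--Parisi equation, nor the case $\xP=0$ in Theorem \ref{thm:AT}.

Finally, Section \ref{sec:jac} shows that $H$ has only $o(N)$ negative eigenvalues on locally tree-like graphs, but it does not exclude isolated ones. They are the counterpart of the longitudinal eigenvalue of \cite{CLR}. Deciding which of the points counted here are local minima requires a separate analysis.

\appendix
\section{Appendix}

Here we prove Lemma \ref{lem:flat}. The method, adding independent contributions at each small scale, comes from the study of self-similar measures \cite{Hochman,Kittle}. For a finite measure $\mu$ in dimension one or two, put
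\[
F_t(\mu)=t\,\|\nabla(\mu*g_t)\|_1 ,
\]
where $g_t$ is the Gaussian density of standard deviation $t$. Call $\mu$ \emph{flat} if $F_t(\mu)\to0$ as $t\to0$. The functional $F_t$ is convex and $C$-Lipschitz in total variation. On probability measures it is $C/t$-Lipschitz in the Wasserstein distance $\mathcal W_1$. We first show that $\nu$ and $\hat\nu$ are flat.

\emph{Step 1: variance at every scale.} In each factor of a branch, call the first input principal and the other $p-2$ lateral. The variables reached through principal inputs form a $(d-1)$-ary tree, the skeleton. An edge of the skeleton transmits its message by $x\mapsto\artanh(\theta\tanh x)$. Here $\theta$ is $\tanh J$ times the hyperbolic tangents of the lateral inputs, so $\theta\ne0$ almost surely.

Call the edge open if $|\theta|\ge\theta_0$. Apply \eqref{eq:data} to the skeleton cut at any depth. Given all other data, an edge is closed with a probability that tends to zero uniformly as $\theta_0\to0$. So the open edges dominate independent percolation with parameter close to one. Let $\mathcal E$ be the event that an infinite open ray starts at the top variable. Since $d-1\ge2$, its probability tends to one. Fix $\theta_0$ so that the law $\nu_{\mathcal E}$ of the output $x$, given $\mathcal E$, is not a point mass.

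On $\mathcal E$, let $j_0,j_1,\dots$ be the leftmost infinite open ray. Let $\mathcal G_k$ record $j_k$ and all the data of the path above $j_k$, except the branch at $j_k$ itself. These $\sigma$-fields increase. The event $\{j_k=j\}$ is the intersection of an event determined by those data with the event $\mathcal E$ for the branch at $j$. By \eqref{eq:data}, the output of $j_k$ given $\mathcal G_k$ therefore has a density between $c$ and $C$ with respect to $\nu_{\mathcal E}$. In particular its variance is at least $c$.

The top output is a $\mathcal G_k$-measurable function $\Psi_k$ of the output of $j_k$. It is a composition of uniform contractions, each with a uniformly Lipschitz logarithm of the absolute derivative. So $|\Psi_k'|$ is within constant factors of $a_k=|\Psi_k'(0)|$ on $[-L,L]$. Also $a_0=1$, $a_k\to0$, and $a_{k+1}\ge ca_k$ because the ray is open. Given $a\in(0,1]$, stop at the first $k$ with $a_k\le a$. We conclude:
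\begin{quote}
$(*)$ The law $\nu_{\mathcal E}$ is a mixture of laws with support of diameter at most $Ca$ and variance at least $ca^2$. These decompositions refine one another as $a$ decreases.
\end{quote}

\emph{Step 2: adding many contributions.} Consider the skeleton variables at a large fixed depth. By \eqref{eq:data}, each of their branches lies in $\mathcal E$ with conditional probability at least $c$, given the other data. So the number $k$ of those that do tends to infinity in probability with the depth. Condition on which they are, and on all data other than these $k$ branches.

This writes $\nu$ as a mixture of laws $\mu$ of the following kind. The law $\mu$ is that of $\Phi(x_1,\dots,x_k)$ under a measure with a smooth positive density with respect to $\nu_{\mathcal E}^{\otimes k}$. The function $\Phi$ is smooth, and none of its first partial derivatives vanishes. The same description holds for $\hat\nu$, with one more factor on top. By convexity and Fatou's lemma it suffices to prove
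\begin{equation}\label{eq:Fk}
\limsup_{t\to0}F_t(\mu)\le Ck^{-1/4},
\end{equation}
with $C$ independent of $\Phi$ and of the density.

First apply $(*)$ to each coordinate at a fixed scale, so small that each $|\partial_j\Phi|$ varies by a factor at most two on each resulting box. Put $\tau=tk^{-1/4}$, and refine coordinate $j$ to the scale $\tau/|\partial_j\Phi|$, with the derivative taken at a point of that box. On each final box, the density is constant up to a factor $1+O(t)$, and $\Phi$ is affine up to $O(t^2)$. These errors change $F_t$ by $o(1)$.

We are left with a sum of $k$ independent terms, each of range at most $C\tau$ and variance at least $c\tau^2$. The Wasserstein form of the Berry--Esseen theorem \cite{CGS} bounds its $\mathcal W_1$ distance to the matching Gaussian by a constant times the sum of the centred absolute third moments divided by the total variance. This is at most $C\tau$. The Gaussian has variance at least $ck\tau^2$. Hence
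\[
F_t\le\frac{C\tau}t+\frac{Ct}{\tau\sqrt k}+o(1),
\]
which gives \eqref{eq:Fk}. So $\nu$ and $\hat\nu$ are flat, and hence so is $\mu_0=\nu\otimes\hat\nu$.

\emph{Step 3: consequences.} If $f$ is bounded and Lipschitz, then $t\nabla((f\mu_0)*g_t)$ differs from $ft\nabla(\mu_0*g_t)$ by $O(t)$ in $L^1$. By approximation in $L^1(\mu_0)$, every $\mu$ as in Lemma \ref{lem:flat} is flat.

Fix $b>0$. Translating $\mu*g_{bt}$ by $ta$ changes it by at most $|a|F_{bt}(\mu)/b$ in $L^1$. By dominated convergence, $\|\mu*(k*g_b)_t-\mu*g_{bt}\|_1\to0$ for every probability density $k$. Since $\|k*g_b-k\|_1\to0$ as $b\to0$, part (a) follows.

Finally, $F_t(\mu)=\E|\E[G\mid Z+tG]|$. Fourth moments are bounded, so the second moment also tends to zero. By de Bruijn's identity, this second moment equals $t\,\partial_t\Ent(\mu*g_t)$. Integrating in $\ln t$ gives (b). \qed

\begin{thebibliography}{99}
\bibitem{BM} A.J. Bray, M.A. Moore, J. Phys. C \textbf{13}, L469 (1980).
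\bibitem{CLR} A. Crisanti, L. Leuzzi, T. Rizzo, \emph{The complexity of the spherical $p$-spin spin glass model, revisited}, Eur. Phys. J. B \textbf{36}, 129 (2003).
\bibitem{Plefka} T. Plefka, J. Phys. A \textbf{15}, 1971 (1982).
\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v Cern\'y, Comm. Pure Appl. Math. \textbf{66}, 165 (2013).
\bibitem{Subag} E. Subag, Ann. Probab. \textbf{45}, 3385 (2017).
\bibitem{FMM} Z. Fan, S. Mei, A. Montanari, Ann. Probab. \textbf{49}, 1 (2021).
\bibitem{BCG} D. Belius, F. Concetti, G. Genovese, \emph{On the determinant in Bray--Moore's TAP complexity formula}, preprint (2024).
\bibitem{Boursier} J. Boursier, arXiv:2604.20660 and arXiv:2607.29330.
\bibitem{Pei} Y.R. Pei, arXiv:2610.06490.
\bibitem{MP} M. M\'ezard, G. Parisi, Eur. Phys. J. B \textbf{20}, 217 (2001).
\bibitem{MM} M. M\'ezard, A. Montanari, \emph{Information, Physics, and Computation} (Oxford University Press, 2009), Chap. 19.
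\bibitem{Rizzo} T. Rizzo, arXiv:cond-mat/0404729.
\bibitem{PR} G. Parisi, T. Rizzo, arXiv:cond-mat/0411732.
\bibitem{MRT} A. Montanari, F. Ricci-Tersenghi, Eur. Phys. J. B \textbf{33}, 339 (2003).
\bibitem{COP} A. Coja-Oghlan, W. Perkins, \emph{Bethe states of random factor graphs}, arXiv:1709.03827.
\bibitem{SSZ} A. Sly, N. Sun, Y. Zhang, \emph{The number of solutions for random regular NAE-SAT}, arXiv:1604.08546.
\bibitem{Watanabe} Y. Watanabe, arXiv:2610.36964.
\bibitem{AT} J.R.L. de Almeida, D.J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{Thouless} D.J. Thouless, Phys. Rev. Lett. \textbf{56}, 1082 (1986).
\bibitem{Bowen} L. Bowen, Groups Geom. Dyn. \textbf{4}, 419 (2010).
\bibitem{Hayes} B. Hayes, \emph{Fuglede--Kadison determinants and sofic entropy}, arXiv:1402.1135.
\bibitem{BS} \'A. Backhausz, B. Szegedy, Ann. Probab. \textbf{47}, 1677 (2019).
\bibitem{Yomdin} Y. Yomdin, Israel J. Math. \textbf{57}, 285 (1987).
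\bibitem{KS} H. Kesten, B.P. Stigum, Ann. Math. Statist. \textbf{37}, 1463 (1966).
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, L.J. Schulman, Ann. Appl. Probab. \textbf{10}, 410 (2000).
\bibitem{WF} Y. Watanabe, K. Fukumizu, Advances in Neural Information Processing Systems \textbf{22} (2009).
\bibitem{AB} D. Aldous, A. Bandyopadhyay, Ann. Appl. Probab. \textbf{15}, 1047 (2005).
\bibitem{Talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol. I (Springer, 2011).
\bibitem{MMrec} M. M\'ezard, A. Montanari, J. Stat. Phys. \textbf{124}, 1317 (2006).
\bibitem{Hochman} M. Hochman, Ann. of Math. \textbf{180}, 773 (2014).
\bibitem{Kittle} S. Kittle, \emph{Absolutely continuous self-similar measures with exponential separation}, preprint (2021).
\bibitem{CGS} L.H.Y. Chen, L. Goldstein, Q.-M. Shao, \emph{Normal Approximation by Stein's Method} (Springer, 2011).
\end{thebibliography}
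\end{document}
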